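# A second storage capacity for sequence processing neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully connected Hebbian network of $N$ binary neurons that stores a cycle of $\alpha N$ random binary patterns and is updated synchronously. The path-integral method and the statistical neurodynamics give it the zero-temperature storage capacity $\alpha_c\approx0.269$, but both let $N\to\infty$ at a fixed time. We ask whether the cycle is an attractor of the finite network, that is, whether it is retrieved forever under every sufficiently weak external input. For $\alpha\le0.16$ we prove that it is, and that the stationary state equations give the infinite-time average of the overlap. This range extends beyond the predicted capacity $0.138$ of the autoassociative model. On an interval of loading rates just below $\alpha_c$ we prove that it is not: suitably chosen inputs of arbitrarily small size carry the network across the separatrix. The capacity $\alpha_a$ for attractors therefore satisfies $0.16\le\alpha_a<\alpha_c$. As the temperature tends to zero, the barrier against thermal loss of the sequence diverges in the first regime and stays bounded in the second. All statements hold for large $N$, outside an exponentially unlikely set of patterns.

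## I. Introduction

Statistical mechanics describes the recall of a memory as the relaxation of a frustrated spin system to an attractor. This description makes two demands. The recalled state must last indefinitely, and it must survive small disturbances.

For the autoassociative model [1], an energy function addresses both demands at once, because an energy barrier around a pattern confines the dynamics at all times. The replica method predicts the capacity $0.138$ [2]. Newman proved that barriers exist up to the loading rate $0.056$ [3], Talagrand extended this to $0.08$ [4], and Stojnic obtained the value $0.1298$ for their notion of barrier [5]. Komlós and Paturi proved the correction of worst-case errors at small loading rates [6].

The sequential model has no energy function, and its capacity has been computed from the dynamics. Amari used the statistical neurodynamics, which assumes Gaussian crosstalk noise [7]. Düring, Coolen and Sherrington used the path-integral method and found $\alpha_c\approx0.269$ [8]. Kawamura and Okada showed that the two theories give the same transient dynamics, and observed that the unstable stationary state lies on the separatrix [9]. These calculations have been extended to many finite cycles [10], to general dynamical attractors [11] and to dense networks [12]. Error-free recall, which for pairwise couplings needs a vanishing loading rate, is treated in [13].

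The dynamical theories fix the number of steps before taking $N\to\infty$. One passage through the sequence takes $\alpha N$ steps, so they address neither demand. The gap is not merely technical. At zero temperature, asymmetric binary networks are chaotic: nearby states separate to a macroscopic distance [14, 15]. Stability of the order parameters therefore need not imply stability of the network. We know of no proof that the noiseless network completes even one cycle at a loading rate above the autoassociative capacity.

In this paper we prove two results for the model of [8, 9]. For $\alpha\le0.16$, the sequence is retrieved forever under all sufficiently weak inputs, so it is an attractor in the sense of pseudo-orbits [16]. For $\alpha$ slightly below $\alpha_c$ it is not an attractor, although the macroscopic retrieval state is stable. Thus the network has a second capacity, strictly smaller than the known one. We do not locate it exactly. Nor do we decide the fate of the single unperturbed orbit when $0.16<\alpha<\alpha_c$.

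Both proofs use one large deviation bound. It is of the type known for independent Gaussian couplings [17, 18], but it applies to binary Hebbian couplings and to initial states that depend on the patterns. The second proof also uses a balanced second moment, an idea of Achlioptas and Peres [19], and amplifies it by concentration as in [20].

The paper is organized as follows. The second section defines the model. The third recalls the macroscopic state equations and states the results. The fourth gives a rigorous single-site description. The fifth proves permanent retrieval, and the sixth proves that the separatrix can be crossed. Two technical estimates are proved in the appendices.

## II. Sequence Processing Neural Network

The network has $N$ neurons $\sigma_i=\pm1$ and stores $p$ patterns $\xi^\mu$, where $\mu$ is taken modulo $p$ and $p/N\to\alpha>0$. The components $\xi_i^\mu$ are independent fair signs. The couplings and the dynamics are

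$$J_{ij}=\frac1N\sum_\mu\xi_i^{\mu+1}\xi_j^\mu,\qquad \sigma_i(t+1)=\operatorname{sgn}\Big[\sum_jJ_{ij}\sigma_j(t)+\theta_i(t)\Big],\tag{1}$$

where $\operatorname{sgn}0$ may be either sign. The overlap is $m(t)=N^{-1}\sum_i\xi_i^t\sigma_i(t)$. A *random cue* of overlap $m_0$ is obtained by flipping each component of $\xi^0$ independently with probability $(1-m_0)/2$.

A solution of (1) is an *$\eta$-orbit* if $N^{-1}\sum_i|\theta_i(t)|\le\eta$ for every $t$. The inputs may be chosen with full knowledge of the patterns.

The dynamics at temperature $T$ is (1) with $\theta_i(t)=T\omega_i(t)$, where the noises $\omega_i(t)$ are independent with density $\frac12\operatorname{sech}^2\omega$. Since $\mathbb Ee^{|\omega|}\le3$,

$$\operatorname{Prob}\Big[N^{-1}\sum_i|T\omega_i(t)|>\eta\Big]\le3^Ne^{-\eta N/T}.\tag{2}$$

An event holds *with overwhelming probability* if, for some $c>0$, its probability is at least $1-e^{-cN}$ for all large $N$.

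The sequence is an *attractor* at the loading rate $\alpha$ if there is $\eta>0$ such that, with overwhelming probability, every $\eta$-orbit from $\xi^0$ has $m(t)\ge1/2$ for all $t$. Let $\alpha_a$ be the supremum of the $\alpha$ such that this holds at every smaller loading rate.

## III. Statistical Neurodynamics

### A. Macroscopic state equations

Let $Z$ be a standard Gaussian variable, with density $\varphi$ and upper tail $\bar\Phi$. Let $s^2$ be the variance of the crosstalk noise, with initial value $\alpha$. A prime on a state or an order parameter marks the next time step. The equations of [9] are

$$m'=\mathbb E\tanh\frac{m+sZ}T,\qquad W=\mathbb E\Big[Z\tanh\frac{m+sZ}T\Big],\qquad s'^2=\alpha+W^2.\tag{3}$$

At $T=0$, put $y=m/s$. Then $m'=M(y)=\operatorname{erf}(y/\sqrt2)$ and $W=W(y)=2\varphi(y)$. Hence $y'$ is an increasing function of $y>0$, and $y'>y$ exactly when

$$\ell(y):=M(y)^2/y^2-W(y)^2>\alpha.\tag{4}$$

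Put $B=M/(yW)=\sum_{j\ge0}y^{2j}/(2j+1)!!$. Then $d\ell/dy=2yW^2[1-B(B-1)/y^2]$, and $B(B-1)/y^2$ increases from $1/3$ to infinity with positive derivative. So $\ell$, which vanishes at $0$ and at infinity, has a single nondegenerate maximum. Its value is $\alpha_c$.

For $\alpha<\alpha_c$ there are two positive fixed points $y_-<y_+$, and $y_+-y_-=O(\sqrt{\alpha_c-\alpha})$ near $\alpha_c$. Orbits above the separatrix $y_-$ tend to $y_+$, and orbits below it tend to zero. We write $(m_*,s_*)$ for the retrieval state at $y_+$. The critical overlap is $m_c=\sqrt\alpha\,y_-$.

For two copies of the network with independent thermal noises, the correlation coefficient $\rho$ of their crosstalk noises obeys

$$\rho'=\frac{\alpha Q(\rho)+W\tilde W\rho}{s'\tilde s'},\qquad Q(\rho)=\mathbb E\Big[\tanh\frac{m+sZ}T\tanh\frac{\tilde m+\tilde s\tilde Z}T\Big],\tag{5}$$

where $Z$ and $\tilde Z$ have correlation $\rho$. By Hermite expansion, $\rho'=\sum_kc_k\tilde c_k\rho^k$, where $c_k$ depends only on the first copy and $\tilde c_k$ only on the second. Moreover $\sum c_k^2\le1$, with equality exactly when $T=0$. When the copies share $(m,s)$ we write $\rho'=g(\rho)$. In that case, at $T=0$,

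$$\frac{dQ}{d\rho}=\frac{2}{\pi\sqrt{1-\rho^2}}\,e^{-y^2/(1+\rho)}.\tag{6}$$

Thus at $T=0$ the map $g$ is increasing, is convex on $[0,1]$, has infinite slope at its fixed point $1$, and exceeds $\rho$ for $\rho\le0$. It has one other fixed point $q=Q(q)\in(0,1)$, where its slope is less than one, and $q$ attracts $[-1,1)$. From now on $q$ refers to the retrieval state. It is the persistent correlation of [8].

### B. Main results

**Theorem 1.** *Let $0<\alpha\le0.16$ and $\varepsilon>0$. There is $\eta>0$ such that, with overwhelming probability, every $\eta$-orbit with $m(0)\ge0.9998$ satisfies*

$$m(t)\ge0.9\ \text{ for all }t\ge0,\qquad\limsup_{n\to\infty}\frac1n\sum_{t<n}|m(t)-m_*|\le\varepsilon.$$

*For a random cue of overlap $m_0>m_c$, the same holds from a time independent of $N$ onwards, with $\eta$ depending also on $m_0$.*

By (2), the network started at $\xi^0$ at temperature $T$ then falls below overlap $0.9$ within $t$ steps with probability at most $t\,3^Ne^{-\eta N/T}$. The exponent per neuron, which we call the barrier, diverges as $T\to0$.

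**Theorem 2.** *There are constants $\alpha_1<\alpha_c$ and $C$ such that the following hold for $\alpha_1<\alpha<\alpha_c$ and $\varepsilon>0$.*

*(a) For each sufficiently small $T>0$ there is $L$, independent of $N$, such that, with overwhelming probability over the patterns, the network started at $\xi^0$ has $|m(L)|\le\varepsilon$ with probability at least $e^{-C(\alpha_c-\alpha)N}$.*

*(b) For each $\eta>0$ there is $L$, independent of $N$, such that, with overwhelming probability, some $\eta$-orbit from $\xi^0$ has $|m(L)|\le\varepsilon$.*

Together the theorems give $0.16\le\alpha_a<\alpha_c$.

## IV. Rigorous Treatment of the Single-Site Description

### A. Limits of families of states

In both $\mathbb R^N$ and $\mathbb R^p$ we use the inner product $\langle a,b\rangle=N^{-1}\sum a_ib_i$ and its norm $|\cdot|$. Let $A_{i\mu}=\xi_i^\mu/\sqrt N$. Let $e_\mu$ be the coordinate vectors of $\mathbb R^p$ scaled to norm one, and let $Pe_\mu=e_{\mu+1}$. Then $Ae_\mu=\xi^\mu$ and $J=APA^{\mathsf T}$.

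A *configuration* consists of the patterns, noise vectors $\omega_1,\omega_2,\dots$, and a finite or countable family of states $x_j\in\{\pm1\}^N$. Put $u_j=A^{\mathsf T}x_j$ and $v_j=Pu_j$, so that $Jx_j=Av_j$. Given a set $S$ of pattern indices, split each $v\in\mathbb R^p$ into a *condensed* part $v^{\rm c}=1_Sv$ and a *bulk* part $v^{\rm b}=v-v^{\rm c}$.

**Proposition 3.** *Suppose that, for infinitely many $N$, the patterns and noises can be completed to a configuration in a given set $\mathcal B_N$ with probability at least $e^{-HN-o(N)}$. Then along a subsequence there are configurations in $\mathcal B_N$ with $\|A\|$ bounded, and sets $S$ of size at most $N/\log N$, with the following properties.*

*(a) The inner products of the vectors $e_\mu,u_j^{\rm c},v_j^{\rm c},v_j^{\rm b}$ converge. In the limit, the first three kinds span a Hilbert space $Y^{\rm c}$, and the $v_j^{\rm b}$ span an orthogonal space $Y^{\rm b}$. Put $Y=Y^{\rm c}\oplus Y^{\rm b}$.*

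*(b) The empirical law over $i$ of $x_j(i)$, $\omega_k(i)$ and $(Av)_i$, for these vectors $v$, converges weakly to the law $\mathbb P$ of random variables $x_j$, $\omega_k$ and $Gv$. The map $G:Y\to L^2(\mathbb P)$ is bounded and linear. Write $\xi^\mu=Ge_\mu$, and let $G_{\rm c}^*,G_{\rm b}^*$ be the two components of the adjoint. There is a nonnegative operator $R$ on the closed span of the $x_j$ such that*

$$\langle v_j,e_{\mu+1}\rangle=\mathbb E[x_j\xi^\mu],\qquad|v_j^{\rm c}|=|G_{\rm c}^*x_j|,\qquad\langle v_j^{\rm b},v_k^{\rm b}\rangle=\langle G_{\rm b}^*x_j,G_{\rm b}^*x_k\rangle+\mathbb E[x_jRx_k].\tag{7}$$

*(c) There is a reference law $\mathbb P_0$ for $(G,\omega)$. Under it, the noises are thermal, and the noises, $G|_{Y^{\rm c}}$ and $G|_{Y^{\rm b}}$ are independent. Each $Gv$ is symmetric, with variance $|v|^2$ and with even moments at most the Gaussian ones. The field $G|_{Y^{\rm b}}$ is Gaussian. Each $\xi^\mu$ is a fair sign independent of $G|_{e_\mu^\perp}$.*

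*(d) Let $D=D(\mathbb P\|\mathbb P_0)$ be the relative entropy of the laws of $(G,\omega)$, and let $\Lambda=\frac\alpha2\operatorname{tr}[R/\alpha-1-\log(R/\alpha)]$. For a finite family,*

$$D+\Lambda\le H+\operatorname{Ent}(x\mid G,\omega),\tag{8}$$

*where the last term is the conditional Shannon entropy of the states. The same holds for every finite subfamily, with $Y$, $G$ and $R$ built from it. For an infinite family, $D+\Lambda$ is at most the lower limit of its values for the first $n$ states.*

*If $|S|$ is only required to be $o(N)$, then $S$ can be made to contain any configuration-dependent set of at most $N/\log N$ indices.*

The proof is in Appendix A. We write $\mathbb E$ and $\mathbb E_0$ for expectations under $\mathbb P$ and $\mathbb P_0$.

All our families are *causal*. Apart from at most one *free* state, each member is a pattern, a random cue, or the successor under (1) of another member. The input is either thermal or tends to zero in mean absolute value.

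For finite subfamilies the right side of (8) is finite. Hence $\mathbb P\ll\mathbb P_0$ and $v_j^{\rm b}\ne0$ there, so local fields are almost surely nonzero. Each successor is therefore a function of $(G,\omega)$, and for every causal family

$$D+\Lambda\le H+\operatorname{Ent}(x_{\rm free}\mid G,\omega).\tag{9}$$

For a state $x$ at time $t$, put $m=\mathbb E[x\xi^t]$, $w=v-me_{t+1}$ and $s=|w|$. The crosstalk noise is $Gw$. By (7),

$$s^2=|G^*x-me_t|^2+\mathbb E[xRx],\qquad|w^{\rm c}|=|G_{\rm c}^*x-me_t|.\tag{10}$$

The successor is $x'=\operatorname{sgn}(m\xi^{t+1}+Gw+T\omega)$. We use this formula to define $x'$ under $\mathbb P_0$ and other comparison laws as well.

### B. Typical orbits

If $w^{\rm c}=0$, then for every $b\in Y$,

$$\mathbb E_0[x'Gb]=\langle m'e_{t+1}+Ww/s,\ b\rangle,\tag{11}$$

with $m'$ and $W$ given by (3).

Suppose that $H=0$ and that no state is free. Then (9) forces $\mathbb P=\mathbb P_0$ and $R=\alpha$. We claim that every $w^{\rm c}$ vanishes and that crosstalk vectors at different times are orthogonal. If this holds up to time $t$, the local fields at different times are independent. The states at different times up to $t+1$ are then independent and centered, and (7) and (11) give the claim at time $t+1$. The same formulas give (3) and (5). We call such a limit *typical*.

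It follows that, over a fixed number of steps, orbits started from patterns or random cues have these statistics up to any fixed error, with overwhelming probability. Otherwise Proposition 3 with $H=0$ would produce an atypical limit. By the last sentence of the proposition, $|1_{S'}w|$ is also small, uniformly over sets $S'$ of size at most $N/\log N$.

### C. Late times

Consider an infinite causal family with $D+\Lambda<\infty$. Then $R-\alpha$ is compact and $R\ge c>0$. We show that the deviation from the typical law is carried, up to a small error, by the early states.

Number the states so that the free one comes first and each successor follows its predecessor. Let the $j$th state use the noise $\omega_j$. Let $X_n$ be the span of the first $n$ states. Let $\Pi_n$ be the projection onto $Y_n=Y^{\rm c}\oplus\operatorname{span}(v_j^{\rm b}:j\le n)$. Let $\mathcal F_n$ be generated by the free state, $G|_{Y_n}$ and $\omega_1,\dots,\omega_n$. The members of $X_n$ are $\mathcal F_n$-measurable.

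Let $\mathbb P_n$ agree with $\mathbb P$ on $\mathcal F_n$, with the remaining fields and noises drawn independently as under $\mathbb P_0$. By the chain rule for entropy and by compactness,

$$\epsilon_n^2:=D(\mathbb P\|\mathbb P_n)+\big\|(R-\alpha)|_{X_n^\perp}\big\|^2\to0.$$

To change laws we use the Hellinger bound, valid for any two laws $\mathbb P$ and $\tilde{\mathbb P}$:

$$|\mathbb EF-\tilde{\mathbb E}F|^2\le2D(\mathbb P\|\tilde{\mathbb P})\,(\mathbb EF^2+\tilde{\mathbb E}F^2).\tag{12}$$

Reversing $\xi^{t+1}$ preserves $\mathbb P_0$. It changes $Gv$ by $2\langle v,e_{t+1}\rangle\xi^{t+1}$, which tends to zero as $t\to\infty$. It therefore changes any fixed integrable function by $o(1)$ in $L^1$. This applies to the density of $\mathbb P_n$ and to its products with the first $n$ states.

Let $x_t$ be a state at time $t$, with successor $x_t'$. Let $\Theta=Gb+a$, where $b\in Y_n$, $b\perp e_{t+1}$, $a\in X_n$, and $a,b$ have bounded norms. We pass to $\mathbb P_n$ and average over $\xi^{t+1}$ and over the variables outside $\mathcal F_n$. This gives, uniformly in $\Theta$ as $t\to\infty$,

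$$\mathbb E[x_t'\Theta]=\mathbb E[f_t(G\Pi_nw_t)\,\Theta]+O(\epsilon_n)+o(1).\tag{13}$$

Here $f_t(z)=\mathbb E\operatorname{sgn}(z+m_t\xi+\tilde s_tZ+T\omega)$, where $\xi$ is a fair sign and $\tilde s_t=|w_t-\Pi_nw_t|$.

Call a sequence of states $x_t$ *fresh* if $w_t^{\rm c}\to0$ and $w_t\to0$ weakly.

**Lemma 4.** *Take finitely many fresh sequences. As $t\to\infty$, the sign $\xi^{t+1}$ and their crosstalk noises become, in law, a fair sign and an independent Gaussian vector with covariances $\langle w_t,\tilde w_t\rangle$. Their successors obey (3) and (5) with errors $o(1)$.*

*Proof.* For each $n$ we have $\Pi_nw_t\to0$. The first claim therefore holds under $\mathbb P_n$. So do the Gaussian formulas for $\mathbb E[x_t'\tilde x_t']$, and for $\mathbb E[x_t'Gb]$ with $b=e_{t+1}$ or $b\perp Y_n$, up to $o(1)$. By (12) they hold under $\mathbb P$ up to a further $O(\epsilon_n)$.

Since $f_t(0)=0$ and $\tilde s_t$ stays away from zero, (13) shows that the remaining components of $G^*x_t'$ are $O(\epsilon_n)+o(1)$. It also shows that $x_t'\to0$ weakly, so $(R-\alpha)x_t'\to0$. Let $n\to\infty$ and use (7). ∎

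## V. Retrieval Process

In this section $T=0$ and $\alpha\le0.16$. We show that an initial state of entropy at most $0.0017$ per neuron cannot destroy retrieval, and that its orbit returns to states of no greater entropy. The argument can then be repeated forever.

In the first two subsections we consider a limiting orbit $x_0,x_1,\dots$ with $m_0\ge0.98$, in a causal family with $D+\Lambda\le0.0017$.

### A. Confinement

We use the entropy inequality $\mathbb EF\le D+\log\mathbb E_0e^F$. If $r-1-\log r\le2d$, then $r\le1+2\sqrt d+2d$. Applying this to the eigenvalues of $R/\alpha$, and to $\mathbb E(Gb)^2$ for unit vectors $b$, gives

$$\|R\|\le\alpha+2\sqrt{\alpha\Lambda}+2\Lambda,\qquad\|G\|^2\le1+2\sqrt D+2D.\tag{14}$$

Let $x$ be a $\pm1$-valued function of $G$, and let $|b|=1$. We write $e^{\lambda xGb}=\cosh(\lambda Gb)+x\sinh(\lambda Gb)$ and use the moment bounds, in particular $\mathbb E_0|Gb|^3\le\sqrt3$. For $0\le\lambda\le0.06$ this gives $\log\mathbb E_0e^{\lambda xGb}\le\lambda\mathbb E_0[xGb]+\lambda^2/2+0.3\lambda^3$. With $\lambda=\sqrt{2D}$,

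$$\mathbb E[xGb]\le\mathbb E_0[xGb]+1.02\sqrt{2D}.\tag{15}$$

For any $\tilde s$, the function $f(z)=\mathbb E\operatorname{sgn}(z+m\xi+\tilde sZ)$ satisfies

$$|f(z)|=\operatorname{Prob}\big[|m+\tilde sZ|\le|z|\big]\le\min\{1,(r+r^3)/2\},\qquad r=|z|/m.\tag{16}$$

Indeed, the density of $\tilde sZ$ at a point $h$ is at most $0.242/|h|$. This gives the bound $0.484\operatorname{artanh}r$, which suffices for $r\le0.8$. For $0.8\le r<1$ the probability is at most $1/2$. Consequently

$$\mathbb E_0f(Gb)^2\le\tfrac14\gamma(1+6\gamma+15\gamma^2),\qquad\gamma=|b|^2/m^2.\tag{17}$$

Under $\mathbb P_0$, write $Gw=\zeta+\tilde sZ$ with $\zeta=Gw^{\rm c}$ and $\tilde s=|w^{\rm b}|$. For every real $h$,

$$\mathbb E_0e^{-(h-\zeta)^2/2\tilde s^2}\le e^{-h^2/2s^2}.\tag{18}$$

This follows from $-(h-\zeta)^2/2\tilde s^2\le-\lambda(h-\zeta)+\lambda^2\tilde s^2/2$ with $\lambda=h/s^2$.

At least one of the two cases in the table below applies. With the corresponding $y_0$, put $s_0=0.92/y_0$. We prove by induction that

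$$m_t\ge0.92,\qquad|w_t^{\rm c}|\le0.145,\qquad s_t\le s_0.\tag{19}$$

| | $D\le0.0017,\ \Lambda\le0.0008$ | $D\le0.0009,\ \Lambda\le0.0017$ |
|---|---|---|
| $y_0$ | 1.91 | 1.88 |
| $1.02\sqrt{2D}$, at most | 0.0595 | 0.0433 |
| norm of $R$, at most | 0.1843 | 0.1964 |
| $W(y_0)$, at most | 0.1288 | 0.1363 |
| $p_0=1.049\,\bar\Phi(y_0)+e^{-20}$, at most | 0.0295 | 0.0316 |
| relative entropy of Bernoulli$(0.04)$ to Bernoulli$(p_0)$, at least | 0.00173 | 0.00106 |
| right side of (20), at most | 0.2301 | 0.2380 |
| $s_0^2$, at least | 0.2320 | 0.2394 |

*Initial state.* Let $\mathcal W=\{x_0\ne\xi^0\}$ have probability $\delta\le0.01$, and let $h_2$ be the binary entropy. Then $\delta\,D(\mathbb P(\cdot|\mathcal W)\|\mathbb P_0)\le D+h_2(\delta)$. For a unit vector $b\perp e_0$, apply the entropy inequality to multiples of $\xi^0Gb$ under $\mathbb P$ and under $\mathbb P(\cdot|\mathcal W)$. This gives

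$$\mathbb E[x_0Gb]\le\sqrt{2D}+2\sqrt{2\delta(D+h_2(\delta))}\le0.127.$$

By (10), the bounds (19) hold at $t=0$.

*Overlap.* Assume (19) at time $t$. Under $\mathbb P_0$, the probability that $x_{t+1}\ne\xi^{t+1}$ is at most that of $\zeta+\tilde sZ\ge0.92$. The event $\zeta\ge0.92$ has probability at most $e^{-20}$. Outside it, increasing $\tilde s$ until $s=s_0$ only increases the error probability. After this increase $s_0/\tilde s\le1.049$, so (18) bounds the error probability by $p_0$. Under $\mathbb P$ it is at most $0.04$, since otherwise $D$ would exceed its bound in the table. Hence $m_{t+1}\ge0.92$.

*Crosstalk.* Consider the functional $b\mapsto\mathbb E_0[x_{t+1}Gb]$ on $e_{t+1}^\perp$. Its norm on the condensed space is at most $(\mathbb E_0f(\zeta)^2)^{1/2}\le0.0849$, by (17). Its norm on the bulk space is $2\mathbb E_0\varphi((m-\zeta)/\tilde s)\le W(y_0)$, by (18). Now (10) and (15) give $|w_{t+1}^{\rm c}|\le0.0849+0.0595<0.145$ and

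$$s_{t+1}^2\le\|R\|+\Big(\sqrt{W(y_0)^2+0.0849^2}+1.02\sqrt{2D}\Big)^2.\tag{20}$$

By the table, this is less than $s_0^2$. The induction is complete.

### B. Relaxation to the stationary state

We show that the orbit is fresh. Fix a large $n$ and put $\pi_t=|\Pi_nw_t|$. By (7) and (10), $\pi_{t+1}=\mathbb E[x_{t+1}\Theta]$ for some

$$\Theta=G(b+G_{\rm b}^*a)+Ra,\qquad|b+G_{\rm b}^*a|^2+\mathbb E[aRa]\le1,$$

with $a\in X_n$, $b\in Y^{\rm c}$ and $b\perp e_{t+1}$. By Cauchy–Schwarz and (14), $\mathbb E\Theta^2\le\|G\|^2+\|R\|\le1.283$.

For a unit vector $b_1\perp Y_n$, the conditional entropy inequality bounds the $L^2$ norm of $\mathbb E[Gb_1|\mathcal F_n]$ by $\sqrt2\,\epsilon_n$. So $G_{\rm b}^*a$ is within $O(\epsilon_n)$ of $Y_n$. Also $Ra$ is within $O(\epsilon_n)$ of $X_n$. We may therefore apply (13). With $F_t=f_t(G\Pi_nw_t)$,

$$\pi_{t+1}\le(1.283\,\mathbb EF_t^2)^{1/2}+O(\epsilon_n)+o(1).\tag{21}$$

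We use (21) twice. First, $f_t(z)^2\le\operatorname{Prob}[|z+\tilde s_tZ|\ge m_t]$, which is twice the error probability averaged over $\xi$. Hence $\mathbb EF_t^2\le0.08+O(\epsilon_n)+o(1)$. For large $n$ and $t$, it follows that $\gamma=\pi_t^2/m_t^2\le0.122$.

Second, (17) now gives $\mathbb E_0F_t^2\le0.49\gamma$, and (16) gives $F_t^2/\gamma\le(G\Pi_nw_t)^2/\pi_t^2$. The entropy inequality for $\lambda F_t^2/\gamma$, with $\lambda=0.03$, yields

$$\frac{\mathbb EF_t^2}\gamma\le0.49+\frac{D+(1-2\lambda)^{-1/2}-1-\lambda}\lambda\le0.6.$$

Thus $\pi_{t+1}\le0.96\,\pi_t+O(\epsilon_n)+o(1)$, and $\limsup_t\pi_t=O(\epsilon_n)$. Since $\pi_t$ increases with $n$, it tends to zero for every $n$. The orbit is fresh.

By Lemma 4, the orbit follows (3) with vanishing errors. By (19), $y_t\ge1.88$, and $\ell(1.88)>0.23$ shows that $1.88>y_-$. Therefore $(m_t,s_t)\to(m_*,s_*)$.

### C. Return to states of small entropy

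Chaos prevents the state from converging, but most of its components can be predicted from the patterns. Let $\sigma^{(k)}(t)$ be the state reached at time $t$ from $\xi^{t-k}$ in $k$ steps, with no input and with $\operatorname{sgn}0=1$. We call it the reference state of age $k$. Define

$$\bar h(t)=\frac1{n_0}\sum_{k=n_0+1}^{2n_0}J\sigma^{(k)}(t-1),\qquad\mathcal L_t(x)=\frac1N\sum_i\log\big(1+e^{-b_0x_i\bar h_i(t)}\big),$$

where $b_0=1.8/(s_*\tau)$ and $\tau=\sqrt{1-q}$. The quantity $\mathcal L_t$ is the logarithmic loss of a prediction of $x$. In a limit that includes the reference states, it therefore bounds $\operatorname{Ent}(x|G)$.

**Lemma 5.** *There is $n_0$, depending only on $\alpha$, with the following property. Consider a limit with $H=0$ and $D+\Lambda<\infty$ that includes the reference states of ages up to $2n_0$. Then every fresh orbit with $(m_t,s_t)\to(m_*,s_*)$ has $\lim_t\mathcal L_t(x_t)<0.0017$.*

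*Proof.* The reference states form a subfamily without a free state. They are typical, so those of each age form a fresh sequence. By Lemma 4, all correlations obey (5) as $t\to\infty$. We count the given orbit as having infinite age.

A reference of age zero has $s^2=\alpha$ and tends weakly to zero, so (10) gives $G_{\rm b}^*\xi^t\to0$. Its correlation with an older state therefore tends to $\sqrt\alpha\,m/s\le M(1/\sqrt\alpha)<1$.

All limiting values of $y$ lie in $[y_+,1/\sqrt\alpha]$. By (6), some $\bar\rho\in(M(1/\sqrt\alpha),1)$ has $g(\bar\rho)\le\bar\rho$ throughout this range. By Cauchy–Schwarz, (5) preserves $|\rho|\le\bar\rho$. As the younger age grows, (5) approaches the stationary map, so the correlation tends to $q$ uniformly in the older age.

Thus $\lim_t\mathcal L_t(x_t)$ depends only on $\alpha$ and $n_0$. Put $y=y_+$. As $n_0\to\infty$, the variable $\xi\bar h/s_*$ becomes Gaussian with mean $y$ and variance $q$. The true field, scaled in the same way, differs from it by an independent $\tau Z$. The density of $\xi\bar h/s_*$ at zero is at most $\varphi(y)$, because $y>1$. Symmetrizing this density shows that the limiting loss is at most

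$$\tau\varphi(y)\int\Big[\log(1+e^{-1.8|r|})+1.8|r|\bar\Phi(|r|)\Big]\cosh(y\tau r/q)\,dr.\tag{22}$$

Since $\ell(2.45)>0.1602$, we have $y\ge2.45$. Integrating (6) from $q$ to $1$ gives $\tau^2\le\frac4\pi e^{-y^2/2}\arcsin(\tau/\sqrt2)$. This yields first $\tau\le e^{-y^2/2}\le0.05$, and then $\tau\le0.91e^{-y^2/2}$. Hence $y\tau/q\le0.12$, and the integral in (22) is at most

$$\frac{\pi^2}{10.8}+\int e^{-1.8|r|}(\cosh0.12r-1)\,dr+0.9\,\mathbb E[Z^2\cosh0.12Z]<1.85.$$

So (22) is at most $1.85\times0.91\times0.4\,e^{-6}<0.00167$. ∎

*Proof of Theorem 1.* Let $\mathcal C_t$ consist of the states whose overlap with $\xi^t$ is at least $0.9998$, together with those that have overlap at least $0.98$ and $\mathcal L_t\le0.0017$. We claim that there are $K$ and $\eta$ such that, with overwhelming probability, every $\eta$-orbit from $\mathcal C_0$ has a time $1\le t\le K$ with

$$\sigma(t)\in\mathcal C_t,\qquad\min_{k\le t}m(k)>0.9,\qquad\frac1t\sum_{k<t}|m(k)-m_*|<\varepsilon.\tag{23}$$

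Suppose not. Then along a sequence with $N\to\infty$, $K\to\infty$ and $\eta\to0$, a violating orbit exists with probability $e^{-o(N)}$. Apply Proposition 3 with $H=0$ to this orbit and the reference states. The only free state is $x_0$. Its conditional entropy is at most $0.0017$, either by the bound on $\mathcal L_0$ or because $h_2(10^{-4})<0.0011$.

By (9), the results of this section apply. For some large $t$, the limit satisfies (23), with strict inequalities also in the definition of $\mathcal C_t$. The same then holds for the approximating orbits, which is a contradiction.

By cyclic symmetry and a union bound, the claim holds for all $p$ starting times at once. Every $\eta$-orbit from $\mathcal C_0$ is then an infinite concatenation of segments that satisfy (23). This proves the first assertion.

For a random cue with $m_0>m_c$ there is no free state. The limit is typical and tends to the retrieval state. The same argument, using Lemma 5, shows that the orbit enters $\mathcal C_t$ within a bounded time. ∎

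## VI. Crossing the Separatrix

We now prove Theorem 2. We select pairs of thermal paths whose crosstalk noises at one late time $K$ are slightly correlated with the next pattern. This correlation lowers the overlap enough to cross the separatrix. We then show that such pairs occur for typical patterns, and not only for exceptional ones.

In this section $C$, $c>0$ and $\kappa<1$ are absolute constants. We take $\alpha$ close to $\alpha_c$, then $T$ small, then $K$ large. The symbol $o_T(1)$ denotes a term that vanishes as $T\to0$, uniformly in large $K$.

### A. A fluctuation at one time step

Let $(m_t,s_t)$ solve (3) from $m_0=1$, and let $g_t$ be the corresponding correlation maps. Put $q_0=1$ and $q_{t+1}=g_t(q_t)$.

At $\alpha=\alpha_c$ and $T=0$, choose $\rho_1\in(q,1)$ where the slope of $g$ is still less than one. For $\alpha<\alpha_c$ the zero-temperature retrieval state is attracting, so $(m_t,s_t)$ stays within $o_T(1)$ of the zero-temperature solution. By continuity there is $K_1$ such that, for $t\ge K_1$,

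$$g_t(\rho_1)\le\rho_1-c,\qquad|dg_t/d\rho|\le\kappa\ \text{ on }[-\rho_1,\rho_1],\qquad g_t(\rho)\le\rho-c_T\ \text{ on }[\rho_1,1].\tag{24}$$

Here $c_T>0$ may depend on $T$. The last bound follows from convexity and from $g_t(1)<1$. After increasing $K_1$, we also have $q_t=q+o_T(1)$ for $t\ge K_1$.

Let $z^1,z^2$ be the crosstalk noises of two paths at time $K$. Put

$$z=\frac{z^1+z^2}2,\qquad\Delta=\frac{z^1-z^2}{2d},\qquad d=s_K\sqrt{\frac{1-q_K}2}.$$

Then $d\ge d_0$ for an absolute constant $d_0>0$. For a typical pair, $z$ and $\Delta$ are independent Gaussians and $\Delta$ is standard.

Fix a smooth nonzero function $0\le\chi\le1$ supported in $[-1,1]$. Fix a smooth odd function $\psi$, with $|\psi|\le1$ and compact support in $\{|\Delta|\ge3/d_0\}$, such that

$$\mathbb E\psi(Z)=\mathbb E[Z\psi(Z)]=0,\qquad\mathbb E[\psi(Z)\operatorname{sgn}Z]<0.\tag{25}$$

Such a function exists because $1$ and $Z$ are linearly independent on every interval. For small $\lambda>0$, define

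$$\phi=\chi(z)\psi(\Delta),\qquad V=1+\lambda\xi^{K+1}\phi,\qquad I=\mathbb E_0[V\log V]\le\lambda^2.$$

Call a path from $\xi^0$ *$\delta$-regular up to time $K$* if two conditions hold for $t,t'\le K$:

- Its overlaps and the products $\langle w_t,w_{t'}\rangle$ are within $\delta$ of their typical values.
- We have $|1_{S'}w_t|\le\delta$ for every set $S'$ of size at most $N/\log N$.

For two independent thermal paths, let $\mathcal E_\delta$ be the event that both are $\delta$-regular up to time $K$, that the products $\langle w_t^1,w_{t'}^2\rangle$ are within $\delta$ of their typical values, and that $N^{-1}\sum_i\log V_i\ge I-\delta$.

### B. First moment

We first show that, averaged over the patterns,

$$\operatorname{Prob}[\mathcal E_\delta]\ge e^{-IN-o(N)}.\tag{26}$$

Run the two paths up to time $K$ in the network where $\xi^{K+1}$ is replaced by an independent copy $\tilde\xi$. They are typical. Then draw the components $\xi_i^{K+1}=\pm1$ independently with probabilities $(1\pm\lambda\phi_i)/2$.

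Under this law, the overlaps of $x_t$ with $\tilde\xi$ and with $\xi^{K+1}$ tend to zero for $t\le K$. For the latter, the limit is $\lambda\mathbb E_0[\phi x_t]=0$. The overlap of $x_t$ with $\xi^K$ tends to zero for $t<K$. Restoring $\xi^{K+1}$ therefore changes the local fields before time $K$, the crosstalk vectors, and $z^1,z^2$ by $o(1)$ in norm. So $\mathcal E_\delta$ has probability tending to one under this law.

The logarithm of a single-neuron transition probability is $2/T$-Lipschitz in the field. The density of our law with respect to the true law is thus $e^{IN+o(N)}$, with probability tending to one. This proves (26).

Next we show that $\mathcal E_\delta$ destroys retrieval. Take $\lambda=C_1\sqrt{\alpha_c-\alpha}$, with $C_1$ a large absolute constant. We claim that there is $K_2$, independent of $K$, such that for $L=K+K_2$, all small $\delta$ and all large $N$,

$$\operatorname{Prob}\big[\mathcal E_\delta,\ |m^1(L)|\ge\varepsilon/2\big]\le e^{-(I+\delta)N}.\tag{27}$$

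Otherwise, letting $\delta\to0$ in Proposition 3 gives a limit with $D+\Lambda\le I\le\mathbb E\log V$. Since $D=D(\mathbb P\|V\mathbb P_0)+\mathbb E\log V$, we must have $\mathbb P=V\mathbb P_0$ and $R=\alpha$.

On the support of $\phi$, the local field of the first path has modulus at least one and the sign of $\Delta$, whatever $\xi^{K+1}$ is. Apart from $o_T(1)$, the factor $V$ therefore adds $\lambda\mathbb E_0[\phi\operatorname{sgn}\Delta]\le-c\lambda$ to the next overlap and leaves $G_{\rm b}^*x_{K+1}$ unchanged. Since $y_+-y_-\le C\sqrt{\alpha_c-\alpha}$, our choice of $\lambda$ gives $0<y_{K+1}\le y_--c\lambda$.

The vector $G^*x_{K+1}$ lies in the span of $e_{K+1},w_K^1,w_K^2$, and $x_{K+1}$ is orthogonal to all earlier states. Hence $w_{K+1}$ has no condensed part and is orthogonal to all earlier crosstalk vectors. The induction of Section IV B continues, with the later fields independent of $V$.

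The path therefore follows (3) from a point below the separatrix. For a suitable $K_2$ and all small $T$, this gives $|m^1(L)|<\varepsilon/2$. The contradiction proves (27).

### C. Second moment

Let $\tilde{\mathcal E}_\delta$ be the same event for two further independent paths, numbered 3 and 4, with the same patterns.

Paths of different pairs cannot stay together for long. More precisely, there are $K_0$ and $\delta_0$ such that, with probability at most $e^{-3\lambda^2N}$, two independent paths are both $\delta_0$-regular up to time $K_0$ and have $|\rho_t|\ge\rho_1$ throughout $[K_1,K_0]$. Otherwise Proposition 3 gives two infinite paths with $D+\Lambda\le3\lambda^2$ and $|\rho_t|\ge\rho_1$ for all $t\ge K_1$. Regularity makes them fresh. Lemma 4 and (24) then give $|\rho_{t+1}|\le|\rho_t|-c_T+o(1)$, which is impossible.

**Lemma 6.** *Let $K>K_0$ and $\nu_K=C\kappa^{2(K-K_0)}$. For all small $\delta$ and all large $N$,*

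$$\operatorname{Prob}[\mathcal E_\delta\cap\tilde{\mathcal E}_\delta]\le e^{-(2I-\nu_K)N}.$$

*Proof.* Suppose that the bound fails for arbitrarily small $\delta$, with some $\nu>0$ in place of $\nu_K$. Discard the event just described for each of the four mixed pairs, and apply Proposition 3 as $\delta\to0$. In the limit, $D+\Lambda\le2I-\nu$ and $\mathbb E\log(V\tilde V)\ge2I$. All condensed parts of the crosstalk vectors vanish.

Let $\mathbb P_*=V\tilde V\mathbb P_0/\mathcal Z$, where $\mathcal Z=1+\lambda^2\mathbb E_0[\phi\tilde\phi]$. Then

$$D(\mathbb P\|\mathbb P_*)+\Lambda+\nu\le\log\mathcal Z.\tag{28}$$

Let $\Gamma$ be the largest absolute $\mathbb P_0$-covariance of $\Delta$ with a crosstalk noise of the four paths at a time $t\le K$, other than $z^1$ and $z^2$. Write each such noise as a multiple of $\Delta$ plus a part independent of $\Delta$. Expand $\tilde\phi$ to first order in $\Delta$. By (25), the constant and linear terms contribute nothing. Hence

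$$|\mathcal Z-1|\le C\lambda^2\Gamma^2.\tag{29}$$

Let $F$ be $x\tilde x$ or $xGb$, where $x,\tilde x$ are states at times at most $K$ and $b\in Y^{\rm b}$ is a unit vector. Since $F$ does not involve $\xi^{K+1}$,

$$\mathbb E_*F=\big(\mathbb E_0F+\lambda^2\mathbb E_0[F\phi\tilde\phi]\big)/\mathcal Z.$$

In the last expectation, remove the multiples of $\Delta$ from the arguments of $x$, $\tilde x$ and $\tilde\phi$. On the support of $\psi$, this moves each argument by at most $C\Gamma$. Each local field has a Gaussian part of variance at least $\alpha$, so the expectation changes by at most $C\Gamma$. What remains is $\psi(\Delta)$ times a function affine in $\Delta$, and it has mean zero by (25). Together with (12), (28) and (29), this gives

$$|\mathbb EF-\mathbb E_0F|\le C\lambda\Gamma,\qquad\|R-\alpha\|\le C\lambda\Gamma.$$

By (7) and (11), the correlations of any two states before time $K$, and of their successors, therefore satisfy

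$$s'\tilde s'\rho'=\alpha\,\mathbb E_0[x'\tilde x']+W\tilde W\rho+O(\lambda\Gamma).\tag{30}$$

*Different times.* The two signal patterns are independent. Given its crosstalk noise, the mean of $x'$ is an odd function with mean square at most $1-m'^2$. Hermite expansion gives $|\mathbb E_0[x'\tilde x']|\le|\rho|\sqrt{(1-m'^2)(1-\tilde m'^2)}$. By Cauchy–Schwarz and $m'\ge c$, (30) yields $|\rho'|\le\kappa|\rho|+C\lambda\Gamma$. When one of the two times is zero, the correlation is $O(\lambda\Gamma)$ directly from (7). So all correlations between different times are $O(\lambda\Gamma)$.

*Equal times.* For a mixed pair, (30) reads $\rho_{t+1}=g_t(\rho_t)+O(\lambda\Gamma)$. The correlation enters $[-\rho_1,\rho_1]$ at some time in $[K_1,K_0]$. It stays there by (24), since $\lambda$ is small. The contraction in (24) then gives $|\rho_K^{1j}-\rho_K^{2j}|\le2\kappa^{K-K_0}+C\lambda\Gamma$ for $j=3,4$.

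The two cases together give $\Gamma\le C\kappa^{K-K_0}+C\lambda\Gamma$. Choose $\alpha_1$ so that $C\lambda\le1/2$. Then (28) and (29) imply $\nu\le C\kappa^{2(K-K_0)}$. Taking a larger constant in $\nu_K$ proves the lemma. ∎

*Proof of Theorem 2.* Let $U$ be the probability, given the patterns, that $\mathcal E_\delta$ holds and $|m^1(L)|<\varepsilon/2$. By (26) and (27), its mean is at least $e^{-IN-o(N)}$. Lemma 6 bounds its second moment. By the Paley–Zygmund inequality, $U\ge e^{-IN-o(N)}$ on a set of patterns of probability at least $e^{-2\nu_KN}$. We may also require $\|A\|\le C$ on this set.

By Lemma 7 of Appendix B, with overwhelming probability the actual matrix $A$ is within $C\nu_K^{1/6}$ in operator norm of a member of this set. In the two networks, corresponding patterns differ by at most $C\nu_K^{1/6}$ in norm. So do the local fields along any common sequence $\sigma(1),\dots,\sigma(L)$, when each network starts from its own $\xi^0$. The probabilities of this sequence thus differ by a factor of at most $\exp(CL\nu_K^{1/6}N/T)$.

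Since $L=K+K_2$ and $\nu_K$ decays exponentially, we can choose $K$ so that $CL\nu_K^{1/6}/T\le\lambda^2$ and $C\nu_K^{1/6}\le\varepsilon/2$. Then $|m(L)|\le\varepsilon$ has probability at least $e^{-3\lambda^2N}$. This proves (a).

For (b), take $T$ so small that also $\eta/T>\log3+4\lambda^2$. By (2), the thermal input exceeds $\eta$ at some time before $L$ with probability less than $e^{-3\lambda^2N}$. Hence one of the paths in (a) is the beginning of an $\eta$-orbit. ∎

## VII. Conclusions

We have proved that the noiseless sequence processing network retrieves its cycle forever for $\alpha\le0.16$, under arbitrary weak inputs. In this range the critical overlap of [9] suffices for permanent retrieval from a random cue, and the stationary state equations describe the infinite-time average of the overlap.

We have also proved that the value $0.269$ is not the capacity for attractors. Close to it, the retrieval state is macroscopically stable, yet arbitrarily weak inputs can take the network across the separatrix, and the barrier stays bounded under cooling. The cause is that $q$ stays below one as $\alpha\to\alpha_c$. Chaos continues to supply many distinct paths, while the distance to the separatrix tends to zero.

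The number $0.16$ comes from estimates that can be checked by hand, and it is not optimal. In particular, Section V A lets the whole entropy be spent again at every step. The exact value of $\alpha_a$ remains open, as does the long-time behavior of the unperturbed orbit between $\alpha_a$ and $\alpha_c$. Theorem 2 shows that no argument which tolerates small worst-case errors can prove retrieval on that whole interval.

## Appendix A: The Large Deviation Bound

We prove Proposition 3. For a large constant $C$, the bounds $\|A\|\le C$ and $N^{-1}\sum_i|\omega_k(i)|\le Ck$, for all $k$, fail with probability at most $e^{-(H+1)N}$. We assume these bounds.

**Choice of $S$.** Sort the neurons into at most $\log N$ classes $c$ by the values of the first $\lfloor\log\log N\rfloor$ states. Let $S_0$ contain the indices $|\mu|\le\log N$, any prescribed indices, and all $\mu$ with $|(A^{\mathsf T}1_c)_\mu|>\log N$ for some $c$. There are at most $C^2N/\log^2N$ indices of the last kind.

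Put $S=S_0+[-k,k]$ with $1\le k\le\sqrt{\log N}$. Each index belongs to the boundary $S\triangle(S-1)$ for at most two values of $k$. We can therefore choose $k$ so that $\sum_j2^{-j}|1_{S\triangle(S-1)}u_j|^2\to0$. Then $|v_j^{\rm c}-Pu_j^{\rm c}|\to0$, and $S$ has the stated size. For a class $c$ defined by finitely many states, the entries of $r_c=(A^{\mathsf T}1_c)^{\rm b}$ are eventually bounded by $\log^2N$.

**Choice of the limit.** To each configuration attach three objects:

- its empirical law, as in (b);
- the corresponding law for one new independent row of patterns and noises;
- the inner products of the vectors in (a) and of all $r_c$ and $Pr_c$.

These data lie in a compact metrizable space. By a finite covering argument, there is a point such that each of its neighborhoods is realized by a member of $\mathcal B_N$ with probability at least $e^{-HN-o(N)}$ along a subsequence. This point is our limit.

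Part (a) is immediate. Second moments are bounded, so $\mathbb E[x_jGv]=\lim\langle u_j,v\rangle$. Thus $G^*x_j$ is the projection of $u_j$ onto $Y$. Define $R$ by the inner products of the remaining components of the $u_j$. Since $u_j^{\rm c}\in Y^{\rm c}$ and $P$ is orthogonal, (7) follows.

Let $\mathbb P_0$ be the limit of the laws for an independent row. Part (c) follows from the moment bounds for sums of independent signs. On $Y^{\rm b}$ we also use the central limit theorem and the bound on the entries of $r_c$.

For (d), fix finitely many states, noises and vectors $e_\mu$. We bound the probability of a small neighborhood of the limit. Below, $o(N)$ denotes a term that is an arbitrarily small multiple of $N$ when the neighborhood is small and $N$ is large. An infinite rate is read as an arbitrarily large one.

Let $\pi_c$ be the limiting fractions of the classes defined by these states. Classes with $\pi_c=0$ have a negligible effect on all vectors and laws, and we omit them. There are $e^{N\operatorname{Ent}(x)+o(N)}$ choices of the states. Since $|S|=o(N)$, there are $e^{o(N)}$ choices of $S$ and of the condensed vectors, up to any fixed accuracy. We fix all these choices.

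**The overlaps.** The entries of $\hat r_c=r_c/\sqrt{\pi_c}$ outside $S$ are independent normalized binomial variables. On the range $O(\log^2N)$, Stirling's formula bounds the probability of each joint value by $e^{o(N)}$ times the standard Gaussian measure of its lattice cell.

Let $\Pi$ be the limiting projection onto $Y^{\rm b}$. This space lies in the span of the $P\hat r_c$, so $\Pi\hat r_c=\sum_{c'}B_{cc'}P\hat r_{c'}$ for some matrix $B$. Consider the change of variables

$$\hat r(\mu)\mapsto\hat r(\mu)-B\hat r(\mu-1),\qquad\mu\notin S.$$

Because $S$ cuts the cycle, this map is triangular and preserves volume. The Gram matrix of the new variables is close to the Gram matrix $\tilde R$ of the vectors $(1-\Pi)\hat r_c$. The set of such variables has volume at most $\det(2\pi e\tilde R/\alpha)^{p/2}e^{o(N)}$. Multiplying by the Gaussian density bounds the probability of the required overlaps by

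$$\exp\Big\{-N\Big[\tfrac12\sum_c|\Pi\hat r_c|^2+\Lambda(\tilde R)\Big]+o(N)\Big\}.\tag{A1}$$

The operator $R$ is a compression of $\tilde R$. The function $r-1-\log r$ is convex and nonnegative, so $\Lambda(\tilde R)\ge\Lambda(R)$.

**The local fields.** Condition on all $r_c$. Up to a negligible error, this determines the bulk vectors as $\hat v_j=(P\sum_cx_j(c)r_c)^{\rm b}$. Within each class and each column outside $S$, the signs are now uniformly arranged.

We realize this law as follows. Take an independent copy $\tilde A$ of these columns. Condition it on the entries of $\tilde A^{\mathsf T}1_c$ being at most $\log N$ in modulus, and on $|\langle\tilde A^{\mathsf T}1_c,\hat v_j\rangle|\le N^{-1/4}$. This event has probability tending to one. In each class and column, flip a uniformly chosen smallest set of signs that produces the required sum.

Given both families of sums, the flipped sets are independent uniform subsets of their classes, of size $O(\sqrt N\log^2N)$. On class $c$, the conditional mean of $(A-\tilde A)\hat v_j$ is a constant close to $\langle r_c,v_j^{\rm b}\rangle/\pi_c=\mathbb E[Gv_j^{\rm b}|c]$.

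Test the deviation from this mean against a sign vector. The resulting sum involves $O(N^{3/2}\log^2N)$ samples, each of size $O(N^{-1/2}\log^2N)$. Hoeffding's inequality holds also for sampling without replacement [21]. So the sum exceeds $N/\log N$ with probability at most $\exp(-cN^{3/2}/\log^8N)$, which beats the $2^N$ choices of sign vector. The deviation is therefore negligible in mean absolute value.

Let $\mathbb P_c^\circ$ be $\mathbb P(\cdot|c)$ with the bulk fields centered. We have shown that, within class $c$, the rows of $(\omega,Av^{\rm c},\tilde A\hat v)$ must have an empirical law close to $\mathbb P_c^\circ$. Removing the conditioning on $\tilde A$ costs a factor of at most two. These rows are then independent, with a common law close to $\mathbb P_0$. Chernoff's bound, with bounded Lipschitz test functions, bounds the probability by

$$\exp\Big\{-N\sum_c\pi_cD(\mathbb P_c^\circ\|\mathbb P_0)+o(N)\Big\}.\tag{A2}$$

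**The total rate.** The bulk field is Gaussian under $\mathbb P_0$, and its mean in class $c$ is $\Pi r_c/\pi_c$. Hence

$$\sum_c\pi_cD(\mathbb P_c^\circ\|\mathbb P_0)+\tfrac12\sum_c|\Pi\hat r_c|^2=\sum_c\pi_cD(\mathbb P(\cdot|c)\|\mathbb P_0)=D+\operatorname{Ent}(x)-\operatorname{Ent}(x|G,\omega).$$

Multiply (A1), (A2) and the number of choices, and compare with $e^{-HN-o(N)}$. This gives (8). The remaining noises and vectors $e_\mu$ are included by monotone convergence of the entropies.

For an infinite family, $D$ is the increasing limit of its finite versions. On each fixed span of states, the finite versions of the quadratic form $R$ converge to $R$. Finally, $\Lambda$ is the supremum of its values on such compressions. This gives the last assertion of (d). ∎

## Appendix B: Concentration in Operator Norm

**Lemma 7.** *Let $\alpha\le1$, let $\nu>0$ be small, and let $N$ be large. If a set $\mathcal U$ of matrices $A$ has probability at least $e^{-\nu N}$, then with probability at least $1-e^{-\nu N}$ the matrix $A$ is within $C\nu^{1/6}$ of $\mathcal U$ in operator norm. The constant $C$ is absolute.*

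*Proof.* Write $\xi_i^\mu=\operatorname{sgn}Z_{i\mu}$ with independent standard Gaussians $Z_{i\mu}$. Put $r=\nu^{1/3}$, and split the sign function as

$$\operatorname{sgn}z=\max\{-1,\min\{1,z/r\}\}+\vartheta(z).$$

The matrix $\vartheta(Z)$ has independent, identically distributed, symmetric entries, bounded by one and of variance at most $r$. Its norm divided by $\sqrt N$ converges to $1+\sqrt\alpha$ times their standard deviation [22]. By Talagrand's inequality for convex Lipschitz functions [23], the norm exceeds its median by $h$ with probability at most $4e^{-h^2/16}$. Hence $\|\vartheta(Z)\|\le C\sqrt{rN}$ outside an event of probability $e^{-rN}$.

Take any two sets of patterns of probability at least $e^{-\nu N}$, and remove this event from both. By Gaussian concentration [23], what remains of them contains matrices $Z$ and $\tilde Z$ at Euclidean distance at most $C\sqrt{\nu N}$. The corresponding matrices $A$ differ in operator norm by at most $C\sqrt\nu/r+C\sqrt r=2C\nu^{1/6}$. The matrices farther than this from $\mathcal U$ must therefore have probability less than $e^{-\nu N}$. ∎
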